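\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\cA{\mathcal A}
\def\cS{\mathcal S}
\def\ER{\exists\mathbb R}
\def\Er{\mathrm{Er}}

\title{\LARGE\bf One Chance Constraint Makes Planning with Stochastic Markov Policies $\exists\mathbb R$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chance-Constrained Stochastic Shortest Path problem (CC-SSP) asks for a plan of maximum expected utility whose probability of failure stays within a budget. Its deterministic policies are described exactly by an integer linear program. We ask how hard it is to optimize over its stochastic policies, which choose a distribution over actions from the current state and time. Under expected-cost constraints, allowing randomization turns an NP-hard problem into a linear program. We show that under a chance constraint it has the opposite effect. First, with a single constraint and two actions, the problem is complete for the existential theory of the reals ($\ER$), and the optimal policies can form any nonempty compact real algebraic set defined over the rationals. Second, one constraint still allows an integer program with exponentially small error, whereas with two constraints every approximation is $\ER$-hard. Third, the problem is NP-complete when both the horizon and the number of constraints are fixed, and $\ER$-complete when either may grow. The reduction also gives $\ER$-completeness for MDPs with two environments or two discount factors.
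\end{abstract}

\section{Introduction}

A fixed-horizon Markov Decision Process (MDP) can be solved as a linear program (LP) whose variables form a flow through the state-time pairs. The Constrained Stochastic Shortest Path problem (C-SSP) adds $n$ bounds on expected costs, and each bound is one more linear inequality on the same flow. An optimal stochastic policy is therefore computable in polynomial time, and it needs to randomize at no more than $n$ state-time pairs \cite{altman}. Requiring a deterministic policy makes the problem NP-hard \cite{feinberg,kjw}. For C-SSP, stochastic policies are the easy case.

A \emph{chance constraint} bounds the probability that a failure occurs anywhere in the run, a quantity known as execution risk \cite{rao}. Alyassi and Khonji \cite{ak} showed that this risk is linear in a second flow, from which failed runs are removed. They obtained an exact integer linear program (ILP) for deterministic CC-SSP policies by using binary variables to make all flows select the same action. A similar device appears in \cite{dd} for several discount factors, and approximation of deterministic policies is studied in \cite{khonji}. Stochastic policies are also defined in \cite{ak}, but no exact formulation is given for them. The flows would have to split in the same \emph{proportions} at every state, which is a bilinear condition.

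The difficulty disappears if the policy may remember whether it has failed. One extra bit of state then gives an ordinary constrained MDP \cite{ekvy,schmid}. The resulting policy, however, disregards the risk once a failure has occurred. We keep the policy class of \cite{ak} and ask how hard the stochastic problem is. To our knowledge, this question has not been considered.

The answer involves the class $\ER$ of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It satisfies $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$, and the first inclusion is believed to be strict \cite{compendium}. Earlier $\ER$-hardness results for randomized policies have two sources. In parametric Markov chains \cite{junges} and games with absent-minded players \cite{gimbert}, one run consults the same probability several times, so the objective alone can encode a sum of squares. In team games \cite{hansen}, many inequalities must hold at once. The closest result is of the second kind: Bovy et al.\ \cite{bovy} prove $\ER$-hardness for time-dependent Markov policies in multi-environment MDPs, where the number of environments is part of the input. Neither source is available in CC-SSP with one constraint. A run consults each probability at most once, and there are only two inequalities, both multilinear.

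We make three contributions. First, we prove that one chance constraint already makes the problem $\ER$-complete (Theorem~\ref{thm:main}) and can force any algebraic number in $(0,1)$ to appear in the optimal policy (Theorem~\ref{thm:univ}). The proof places the two flows on opposite sides of an inequality between arithmetic and geometric means (AM--GM), whose equality cases are the solutions of a given system of equations. Second, we separate one constraint from two. The former admits an ILP with exponentially small error (Theorem~\ref{thm:ilp}), while the latter is $\ER$-hard to approximate (Theorem~\ref{thm:two}). The same construction shows that two environments suffice for $\ER$-hardness in multi-environment MDPs (Corollary~\ref{cor:other}). Third, we classify the problem when the horizon is bounded (Theorem~\ref{thm:class}).

\section{CC-SSP with One Risk Constraint}

This section gives (A) the definitions, (B) a way to prescribe the two flows separately, (C) an encoding of equations by two flows, (D) the main results, and (E) an approximate ILP. Sec.~\ref{sec:example} shows the basic mechanism on three states.

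\subsection{Problem Definition}

Following \cite{ak}, an instance of CC-SSP consists of
\begin{itemize}
\item finite sets $\cS$ and $\cA$ of states and actions, an initial state $s_0$, and a horizon $h$;
\item transition probabilities $T(s,a,s')$ and utilities $U(s,a)\ge0$;
\item for each criterion $j=1,\dots,n$, failure probabilities $r^j(s)\in[0,1]$ and a budget $\Delta^j$.
\end{itemize}
All numbers are rational, and $h$ is given in unary. We omit the index $j$ when $n=1$.

A \emph{stochastic policy} takes action $a$ in state $s$ at time $k$ with probability $\pi(s_k,a)$. If $S_k$ and $A_k$ are the resulting states and actions, its utility and execution risks are
\begin{align*}
V(\pi)&=\mathbb E\Big[\sum_{k=0}^{h-1}U(S_k,A_k)\Big],\\
\Er^j(\pi)&=1-\mathbb E\Big[\prod_{k=0}^{h}\big(1-r^j(S_k)\big)\Big].
\end{align*}
The run continues after a failure. A policy is \emph{feasible} if $\Er^j(\pi)\le\Delta^j$ for all $j$. The problem \textsc{Stochastic CC-SSP} asks, for an instance and a rational $V^*$, whether some feasible policy has $V(\pi)\ge V^*$.

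The risk from state $s$ at time $k$ onward satisfies $\Er^j(s_h)=r^j(s)$ and
\begin{multline}\label{eq:rec}
\Er^j(s_k)=r^j(s)\\
+(1-r^j(s))\sum_{a,s'}\pi(s_k,a)T(s,a,s')\Er^j(s'_{k+1}).
\end{multline}
Together with the Bellman equations for $V$, this is a quadratic system of polynomial size. Hence the problem lies in $\ER$.

Our reductions start from the following result.

\smallskip\noindent
\textbf{ETR-INV} \cite{aam}. \emph{It is $\ER$-complete to decide whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with every variable in $[\frac12,2]$.}

\subsection{Flow Networks}

A \emph{network} has nodes $0,\dots,D$. Some of the nodes $0<i<D$ are \emph{gates}, and gate $i$ carries a variable $p_i\in[0,1]$. Each pair $i<m$ has a weight $w_{im}$, which is an affine function of $p_i$ with rational coefficients of either sign. The weight is constant if $i$ is not a gate. The \emph{flows} are
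\[
f_0=1,\qquad f_m=\sum_{i<m}f_i\,w_{im}(p_i),
\]
and the \emph{value} of the network is $f_D$. A network is \emph{admissible} if every flow is positive for every choice of the $p_i$.

The encoding below needs subtraction. The next lemma shows that negative weights can be removed afterwards.

\begin{lemma}\label{lem:pos}
An admissible network can be converted in polynomial time into one with the same nodes, gates and flows, in which $w_{im}(0)>0$ and $w_{im}(1)>0$ for all $i<m$.
\end{lemma}

Once all weights are positive, the transition function can carry one network while the failures thin it down to another.

\begin{lemma}\label{lem:real}
Fix a rational $\varepsilon\in(0,1]$. Let $F$ and $G$ be the values of two admissible networks with the same nodes and gates, and let $\theta_0\in(0,1)$ be rational. In polynomial time one can compute rationals $0<\tilde\theta\le\theta\le\theta_0$ and then, for any rational $\rho\in(0,1]$, a CC-SSP instance with the following properties.
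\begin{enumerate}
\item It has $n=1$, $\cA=\{0,1\}$, utilities in $\{0,1\}$ and failure probabilities in $\{0,\varepsilon\}$.
\item Each gate is a state reachable at exactly one time. At every other state the two actions are identical.
\item If $\pi$ takes action $1$ at gate $i$ with probability $p_i$, then
\begin{equation}\label{eq:real}
\begin{aligned}
V(\pi)&=\rho\,\big(1-\theta^D F(p)\big),\\
\Er(\pi)&=\rho\,\big(1-\tilde\theta^D G(p)\big).
\end{aligned}
\end{equation}
\end{enumerate}
\end{lemma}

Both lemmas are proved in the appendix. In these instances we identify a policy with its vector $p$.

\subsection{Encoding Equations by Two Flows}

A \emph{product system} with integer bound $B\ge2$ has variables $X_v$, each confined to a rational interval $I_v\subseteq[1/B,B]$ of positive length. Its equations are of two kinds:
\begin{itemize}
\item \emph{products} $X_{v_1}\cdots X_{v_d}=1$, where $1\le d\le3$ and variables may repeat;
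\item \emph{shifts} $X_v=X_u+1$.
\end{itemize}
Every variable must occur in at least one product.

\begin{lemma}\label{lem:enc}
Given a product system, one can construct an integer $J$ and two admissible networks with the same nodes and gates, in time polynomial in $B$ and the size of the system, whose values satisfy
\[
G(p)\le\big(F(p)/J\big)^J\quad\text{for all }p.
\]
Moreover, a rational affine map sends the set $\{p:F(p)\le J,\ G(p)\ge1\}$ bijectively onto the solution set of the system.
\end{lemma}

\begin{proof}
A \emph{parameter} in $[\alpha,\beta]$ is an expression $\alpha+(\beta-\alpha)p_i$, where $i$ is a gate used for no other parameter. We group parameters into blocks. Each block supplies a positive factor $\gamma$ and some weighted \emph{readings} of variables.

\emph{Products.} Let $\mu=B^3$. For each equation $X_{v_1}\cdots X_{v_d}=1$, create $\mu$ blocks. Each has its own parameters $y_1\in I_{v_1},\dots,y_d\in I_{v_d}$ and the factor
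\[
\gamma=\Big(1+\frac1\mu\Big)y_1\cdots y_d-\frac1\mu .
\]
This is positive because $y_1\cdots y_d\ge1/\mu$. By Bernoulli's inequality,
\begin{equation}\label{eq:prod}
\gamma\le(y_1\cdots y_d)^{1+1/\mu},
\end{equation}
with equality if and only if $y_1\cdots y_d=1$. Declare $y_i$ to be a reading of $X_{v_i}$ of weight $1+1/\mu$.

\emph{Shifts.} For each equation $X_v=X_u+1$, create one block with parameters $y_1,y_2\in I_u$ and the positive factor
\[
\gamma=\big(y_1+\tfrac12\big)\big(y_2+\tfrac12\big)-\tfrac14 .
\]
With $\bar y=(y_1+y_2)/2$ we have
\begin{equation}\label{eq:shift}
\gamma=\bar y(\bar y+1)-\tfrac14(y_1-y_2)^2\le\bar y(\bar y+1),
\end{equation}
with equality if and only if $y_1=y_2$. Declare $\bar y$ to be a reading of $X_u$ and $\bar y+1$ a reading of $X_v$, both of weight $1$.

\emph{Comparing the readings.} The total weight $K_v$ of the readings of $X_v$ is a positive integer. Indeed, each occurrence in a product contributes $\mu+1$, and each occurrence in a shift contributes $1$. Let $\bar X_v$ be the weighted arithmetic mean of these readings. It is an affine function of $p$ with values in $[1/B,B+1]$.

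Let $\Gamma$ be the product of all block factors. By (\ref{eq:prod}), (\ref{eq:shift}) and weighted AM--GM,
\begin{equation}\label{eq:gamma}
\Gamma\le\prod_{\text{readings }y}y^{\mathrm{weight}(y)}\le\prod_v\bar X_v^{K_v}.
\end{equation}
Equality holds throughout if and only if every block is tight and, for each $v$, all readings of $X_v$ agree. In that case $\bar X=(\bar X_v)_v$ satisfies every equation. Also $\bar X_v\in I_v$, since $X_v$ has a reading in a product block. Each parameter then equals the value of the variable whose interval it was given. Conversely, setting the parameters in this way from any solution gives equality in (\ref{eq:gamma}).

\emph{Replacing the product by a sum.} Let $J=\sum_vK_v$, and let $\ell_1,\dots,\ell_J$ list each $\bar X_v$ exactly $K_v$ times. Introduce further parameters $t_1,\dots,t_J\in[\frac1{B+1},B]$ and define
\[
F=\sum_{\nu=1}^Jt_\nu\ell_\nu,\qquad G=\Gamma\prod_{\nu=1}^Jt_\nu .
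\]
By (\ref{eq:gamma}) and AM--GM,
\begin{equation}\label{eq:chain}
G\le\prod_{\nu=1}^Jt_\nu\ell_\nu\le(F/J)^J .
\end{equation}
If $F\le J$ and $G\ge1$, all three terms equal $1$. Then (\ref{eq:gamma}) is tight and $t_\nu=1/\ell_\nu$ for all $\nu$, so $\bar X$ is a solution and determines $p$. Conversely, every solution, together with $t_\nu=1/\ell_\nu$, gives $F=J$ and $G=1$. Thus $p\mapsto\bar X$ is the required bijection.

\emph{The networks.} Order the nodes as follows: node $0$; for each block, its gates followed by one non-gate \emph{junction}; the gates of $t_1,\dots,t_J$; node $D$. Node $0$ also counts as a junction. Weights not mentioned are zero.

For $F$, give weight $1$ to the arcs from node $0$ to the other nodes that precede the gate of $t_1$. All these nodes then have flow $1$. Put the constant and linear terms of $\ell_\nu$ on the arcs from node $0$ and from the block gates to the gate of $t_\nu$. That gate then has flow $\ell_\nu$. Give its arc to $D$ the weight $t_\nu$.

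For $G$, note that every block factor has the form $c\,u_1\cdots u_d-c'$, where $u_i$ is a positive affine function of the $i$th gate variable of the block. Give the consecutive arcs from the preceding junction, through the gates, to the next junction the weights $1,u_1,\dots,u_{d-1},c\,u_d$. Give the direct arc between the two junctions the weight $-c'$. The block then multiplies the flow by $\gamma$. Finally, give the consecutive arcs from the last junction to $D$ the weights $1,t_1,\dots,t_J$.

The two networks have values $F$ and $G$, and all their flows are positive.
\end{proof}

\subsection{Hardness and Universality}

\begin{theorem}\label{thm:main}
Fix rationals $\Delta\in(0,1)$ and $\varepsilon\in(0,1]$. \textsc{Stochastic CC-SSP} is $\ER$-complete for instances with one chance constraint of budget $\Delta$, two actions, utilities in $\{0,1\}$ and failure probabilities in $\{0,\varepsilon\}$.
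\end{theorem}

\begin{proof}
Membership was shown above. We convert an ETR-INV system into a product system with $B=4$. For every variable $X$, add a variable $X'\in[\frac12,2]$ and the equation $XX'=1$. The equations $X=1$ and $XY=1$ are already products. Following the classical identity $X+Y=X(1+Y/X)$, replace $X+Y=Z$ by
\begin{equation}\label{eq:add}
XW_1Y'=1,\quad XW_2Z'=1,\quad W_2=W_1+1,
\end{equation}
with new variables $W_1,W_2\in[\frac14,4]$. These equations say that $W_1=Y/X$, $W_2=Z/X$ and $Z=X+Y$.

Apply Lemma~\ref{lem:enc}, and then Lemma~\ref{lem:real} with $\theta_0=\min\{1-\Delta,\frac1{2J}\}$. Set
\[
\rho=\frac{\Delta}{1-\tilde\theta^D}\le1,\qquad V^*=\rho\,(1-\theta^DJ).
\]
By (\ref{eq:real}), a policy is feasible if and only if $G\ge1$, and it has $V\ge V^*$ if and only if $F\le J$. By Lemma~\ref{lem:enc}, such a policy exists if and only if the system is solvable.
\end{proof}

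Feasibility of an ILP, with or without continuous variables, is in NP. Thus no polynomial-time translation into an ILP can decide the stochastic problem unless $\mathrm{NP}=\ER$. For $\varepsilon=1$ failures can be read from the history, so the same instances are solved by an LP when one bit of memory is allowed \cite{ekvy,schmid}.

\begin{theorem}\label{thm:univ}
Let $\mathcal X\subset\mathbb R^d$ be a nonempty compact set defined by polynomial equations with rational coefficients. There is an instance as in Theorem~\ref{thm:main} whose set of optimal policies is mapped homeomorphically onto $\mathcal X$ by a rational affine map. Also, for every real algebraic number $\xi\in(0,1)$, there is such an instance whose unique optimal policy takes some action with probability $\xi$.
\end{theorem}

\begin{proof}
After a rational affine change of coordinates, $\mathcal X\subseteq[1,2]^d$. Give the coordinates the interval $[1,2]$. Write each equation as an equality between two nonzero polynomials with nonnegative integer coefficients. Evaluate both sides by additions and multiplications, starting from the coordinates and a variable equal to $1$, with a new variable for each intermediate value.

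Add inverses as before. Express $XY=Z$ as $XYZ'=1$, express $X=Y$ as $XY'=1$, and use (\ref{eq:add}) for sums. Every new variable is forced to be a positive continuous function of the coordinates, so it lies in $[1/B,B]$ for a large enough $B$. With that interval for the new variables, the solution set projects bijectively onto $\mathcal X$.

Build the instance as in Theorem~\ref{thm:main}. Every feasible policy has $G\ge1$, and hence $F\ge J$ by (\ref{eq:chain}). Since a solution exists, the optimal policies are exactly those with $G\ge1$ and $F\le J$. Lemma~\ref{lem:enc} gives an affine bijection from this set onto $\mathcal X$. It is a homeomorphism because the set is compact.

For the second claim, let $X\in[1,2]$ satisfy the minimal polynomial of $1+\xi$. Add a variable $Y=X$ whose interval contains $1+\xi$ and no other root. The solution is then unique, and a parameter $1+p_i$ for $X$ has $p_i=\xi$.
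\end{proof}

\subsection{An Approximate ILP Formulation}

With one constraint, the gap between NP and $\ER$ concerns exact optimization only. Let $U_{\max}=\max_{s,a}U(s,a)$.

\begin{theorem}\label{thm:ilp}
For every feasible instance with $n=1$ and every integer $b\ge1$, there is an ILP, constructible in time polynomial in the instance size and $b$, whose optimum gives a feasible stochastic policy with utility within $h^2|\cA|U_{\max}2^{-b}$ of the best.
\end{theorem}

\begin{proof}
Round an optimal policy backward in time. At each $s_k$, round all probabilities down to multiples of $2^{-b}$. Give the remainder to an action that minimizes the subsequent risk under the part of the policy already rounded. By (\ref{eq:rec}) and induction, no execution risk increases. The two policies can be coupled so that their runs differ with probability at most $h|\cA|2^{-b}$, and a run earns at most $hU_{\max}$. It therefore suffices to optimize over policies on this grid.

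We use the flows of \cite{ak}. Let $x^0_{s,k,a}$ be the probability of being in $s$ at time $k$ and taking $a$. Let $x^1_{s,k,a}$ be the probability of the same event with no failure before time $k$. Write $x^j_{s,k}=\sum_ax^j_{s,k,a}$ and $r^0=0$. Then $x^j_{s,0}$ is the indicator of $s=s_0$, and
\[
x^j_{s',k+1}=\sum_{s,a}x^j_{s,k,a}(1-r^j(s))T(s,a,s').
\]
The utility is linear in $x^0$, and the risk is affine in $x^1$ \cite[Theorem 1]{ak}.

It remains to impose $x^j_{s,k,a}=\pi(s_k,a)\,x^j_{s,k}$ and $\sum_a\pi(s_k,a)=1$. Write $\pi(s_k,a)=\sum_{i=0}^b2^{-i}z_{s,k,a,i}$ with binary $z$. Each resulting product $y=zx$, with $x\in[0,1]$, is expressed exactly by the standard inequalities $0\le y\le z$ and $x+z-1\le y\le x$ \cite{glover}.
\end{proof}

\section{CC-SSP with Several Risk Constraints}

\subsection{Two Constraints}

Theorem~\ref{thm:ilp} rounds toward the safer action. With two criteria there may be no such action, and approximation becomes as hard as the exact problem.

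\begin{theorem}\label{thm:two}
For $n=2$, deciding whether a feasible stochastic policy exists is $\ER$-complete. It is $\ER$-hard to distinguish optimal utility $0$ from optimal utility $1$, even when a feasible deterministic policy is given.
\end{theorem}

\begin{proof}
Take the instance of Theorem~\ref{thm:main}. By the proof of Lemma~\ref{lem:real}, node $D$ is a state visited with probability $\rho\theta^DF$. Add a criterion that fails surely at $D$ and nowhere else, with budget $\Delta^2=\rho\theta^DJ$. The two constraints now read $G\ge1$ and $F\le J$, which proves the first claim.

Next, set all utilities to zero and add a new initial state. Action $1$ earns $1$ and starts the instance above. Action $0$ earns nothing and passes once through a state with failure probabilities $(\Delta^1,\Delta^2)$ into a safe absorbing state. Always taking action $0$ is feasible. Since it uses both budgets exactly, action $1$ can have positive probability only if $G\ge1$ and $F\le J$. The optimum is thus $1$ if the system is solvable and $0$ otherwise.
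\end{proof}

The pair of networks can also be realized in other models in which two flows share a policy. The appendix proves the following for multi-environment MDPs \cite{bovy} and for MDPs with two discount factors \cite{fs,dd}.

\begin{corollary}\label{cor:other}
The following problems are $\ER$-complete.
\begin{enumerate}
\item Given a fixed-horizon MDP with two transition functions, decide whether one stochastic policy attains a given utility under both.
\item For fixed rationals $0<\beta_1<\beta_0<1$, decide whether an MDP has a stationary stochastic policy with $\beta_1$-discounted utility at least $V^*$ and $\beta_0$-discounted cost at most $C^*$.
\end{enumerate}
\end{corollary}

With one transition function, or with equal discount factors, these problems are LPs.

\subsection{Bounded Horizon}

The long horizon in Theorem~\ref{thm:main} is needed because each time step holds only a few fractional decisions. This follows by applying the usual basic-solution argument \cite{altman} to one step at a time.

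\begin{lemma}\label{lem:sparse}
Every feasible instance has an optimal stochastic policy in which, for each $k$, at most $|\cS|+n$ of the probabilities $\pi(s_k,a)$ are positive. In particular, it randomizes at no more than $nh$ state-time pairs.
\end{lemma}

\begin{proof}
An optimal policy exists by compactness. Fix it at all times except $k$. The utility and the risks are then affine in the probabilities at time $k$. Optimizing these is an LP in nonnegative variables with $|\cS|$ equations and $n$ further inequalities. An optimal vertex has at most $|\cS|+n$ positive coordinates. Make this replacement for $k=0,\dots,h-1$ in turn.
\end{proof}

\begin{theorem}\label{thm:class}
For fixed $n\ge1$ and fixed $h\ge3$, \textsc{Stochastic CC-SSP} is NP-complete. If only $n\ge1$ is fixed, or only $h\ge3$ is fixed, it is $\ER$-complete.
\end{theorem}

The case of fixed $n$ follows from Theorem~\ref{thm:main}, and the other cases are proved in the appendix. The reduction for fixed $h$ spends one constraint on each inequality, in the spirit of \cite{hansen,bovy}.

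\section{Example}\label{sec:example}

Consider $m$ rounds of two steps each. A round starts in a decision state. One action earns nothing and leads to a safe state. The other earns $1$ and leads to a state with $r=1$. Both states return to the decision state. Let $0<\Delta<1$.

If the safe action has probability $q_i$ in round $i$, the problem is
\[
\max\ \sum_{i=1}^m(1-q_i)\quad\text{subject to}\quad\prod_{i=1}^mq_i\ge1-\Delta .
\]
By AM--GM, the unique optimum is $q_i=(1-\Delta)^{1/m}$ for all $i$. Its utility is $m(1-(1-\Delta)^{1/m})$. For comparison, a feasible deterministic policy earns $0$, and a policy that remembers failure can earn $m\Delta$.

One constraint has thus forced $m$ separate probabilities to be equal. This is the effect that Lemma~\ref{lem:enc} uses to make all readings of a variable agree.

The example also shows that Lemma~\ref{lem:sparse} has the right order. Take $n$ copies, each entered with probability $1/n$ and each with its own criterion of budget $1/(2n)$. The horizon is $2m+1$, and every optimal policy randomizes at $nm$ state-time pairs. For C-SSP, $n$ pairs suffice at any horizon.

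\section{Conclusion}

Requiring the two flows of CC-SSP to split in equal proportions is enough to express any bounded system of polynomial equations. As a result, the stochastic problem is $\ER$-complete with one chance constraint, while the deterministic problem is in NP. Integer programming still gives exponentially accurate policies for one constraint, but no approximation for two unless $\mathrm{NP}=\ER$. Our reduction uses many states per time step. We leave open the complexity when only a bounded number of states is reachable at each time.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pos}}

\begin{proof}
We replace the weights by reduced costs, as in potential-based reward shaping \cite{ng}. Let $N$ be a common denominator of the numbers $w_{im}(a)$, $a\in\{0,1\}$, and let the integer $M$ bound their absolute values. At a vertex of the cube of gate variables, every flow is a positive multiple of $N^{-D}$ and is at most $(1+M)^D$. Put $\eta=1/(DN^D(1+M)^D)$. Then for $m\ge1$ the function
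\[
g_m=f_m-\eta\sum_{i<m}f_i
\]
is nonnegative at every vertex.

Fix $m\ge1$. For $i=m-1,\dots,0$, define
\begin{align*}
Q_i(p_i)&=w_{im}(p_i)-\eta+\sum_{i<l<m}w_{il}(p_i)\,\phi_l,\\
\phi_i&=\min\{Q_i(0),Q_i(1)\}.
\end{align*}
Multiplying by $f_i$ and summing gives $\sum_{i<m}f_iQ_i=g_m+\sum_{0<l<m}f_l\phi_l$. Hence, identically in $p$,
\[
g_m=\phi_0+\sum_{i<m}f_i\,(Q_i-\phi_i).
\]
At a vertex where each $p_i$ minimizes $Q_i$, the sum vanishes. Therefore $\phi_0\ge0$.

Set $w'_{im}=\eta+Q_i-\phi_i$, and add $\phi_0$ when $i=0$. These weights are at least $\eta$ on $[0,1]$, are constant when $i$ is not a gate, and satisfy $\sum_{i<m}f_iw'_{im}=f_m$. Doing this for every $m$ preserves all flows, by induction. Each $m$ is treated using the original weights, so all numbers have polynomial length.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:real}}

\begin{proof}
Write $w,f$ for the weights and flows of the network for $F$, and $\tilde w,\tilde f$ for those of $G$. By Lemma~\ref{lem:pos}, assume that all weights are positive. Choose $\theta\le\theta_0$ with $\theta\sum_mw_{im}(a)<1$ for all $i,a$. Choose $\tilde\theta\le\theta$ with $\tilde\theta\tilde w_{im}(a)\le\theta w_{im}(a)$ for all $i,m,a$. Suppressing the action $a$, put
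\[
P_{im}=\theta^{m-i}w_{im},\qquad\tilde P_{im}=\tilde\theta^{m-i}\tilde w_{im}.
\]
Then $0<\tilde P_{im}\le P_{im}$. Add a goal $g$ as a further destination, with $P_{ig}=1-\sum_mP_{im}>0$. Define
\[
\sigma_{im}=\frac{\tilde P_{im}}{P_{im}}\ \ (m<D),\qquad
\sigma_{iD}=\sigma_{ig}=\frac{\tilde P_{iD}}{P_{iD}+P_{ig}} .
\]
These numbers lie in $(0,1]$ and have polynomial length. Since $\varepsilon$ is fixed, there is a polynomially bounded $L\ge1$ such that $\kappa=(1-\varepsilon)^L$ is at most each of them.

The nodes and $g$ are states with $r=0$. From each node $i<D$ to each destination $m$, build two private deterministic paths with $(L+1)(m-i)-1$ interior states, where $g$ counts as having index $D$. One path is safe. The other has $r=\varepsilon$ on its first $L$ states and $r=0$ afterwards.

Action $a$ at node $i$ selects destination $m$ with probability $P_{im}(a)$. Given the destination, it selects the risky path with probability $(1-\sigma_{im}(a))/(1-\kappa)$. The trip is therefore free of failure with probability $\sigma_{im}(a)$.

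The safe initial state moves to node $0$ with probability $\rho$, and otherwise to a safe absorbing state. Both $D$ and $g$ lead to that absorbing state. The utility is $1$ at $g$ and $0$ elsewhere, and $h=(L+1)D+2$. Node $i$ is reachable only at time $(L+1)i+1$, and the actions differ only at gates. This gives properties 1 and 2.

By induction on $m$, node $m\le D$ is visited with probability $\rho\theta^mf_m$. Likewise, node $m<D$ is reached without failure with probability $\rho\tilde\theta^m\tilde f_m$. By the definition of $\sigma_{iD}$, the set $\{D,g\}$ is reached without failure with probability $\rho\tilde\theta^D\tilde f_D$. Every run that enters node $0$ visits exactly one of $D$ and $g$, so (\ref{eq:real}) follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:other}}

\begin{proof}
Membership follows from the Bellman equations. For hardness, use the networks from Theorem~\ref{thm:main} and the notation of the preceding proof.

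1) The first transition function is the one above, with $\rho=\rho_0$. It gives utility $\rho_0(1-\theta^DF)$. The second enters node $0$ with probability $\rho_1$. From node $i$ it selects $m<D$ with probability $\tilde P_{im}$, selects $g$ with probability $\tilde P_{iD}$, and otherwise selects $D$. It gives utility $\rho_1\tilde\theta^DG$. Take $\rho_0=\tilde\theta^D$ and $\rho_1=1-\theta^DJ>0$. Both utilities are at least $\rho_0\rho_1$ if and only if $F\le J$ and $G\ge1$.

2) Decrease $\tilde\theta$ until every ratio $\tilde P_{im}/P_{im}$ is at most $\beta_1/\beta_0$. Choose a polynomially bounded $L\ge2$ such that every ratio is at least $(\beta_1/\beta_0)^L$. Then multiply both $\theta$ and $\tilde\theta$ by $\beta_0^L$. This preserves the ratios and ensures $\sum_mP_{im}\le\beta_0^L$. By the bounds on the ratios, for each action we can write
\[
(P_{im},\tilde P_{im})=u_{im}(\beta_0,\beta_1)+v_{im}(\beta_0^L,\beta_1^L)
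\]
with rational $u_{im},v_{im}\ge0$, and then $\sum_m(u_{im}+v_{im})\le1$.

From node $i$, move to $m$ in one step with probability $u_{im}$ and in $L$ steps with probability $v_{im}$. Send the remaining probability to an absorbing state. Start at node $0$. Node $D$ yields one unit of utility and of cost and leads to the absorbing state, and no other state yields anything. The discounted cost is $\theta^DF$ and the discounted utility is $\tilde\theta^DG$. Take $C^*=\theta^DJ$ and $V^*=\tilde\theta^D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

\begin{proof}
Vacuous constraints and idle steps can always be added, so each hardness claim is needed only for the smallest parameter values.

\emph{Membership in NP for fixed $n,h$.} Guess the supports of the policy in Lemma~\ref{lem:sparse}. At most $nh$ free real variables remain. The utility and the risks are polynomials of degree at most $h$ in these variables, and they can be computed in polynomial time. A system of polynomial inequalities of fixed degree in a fixed number of real variables can be decided in polynomial time \cite{renegar}.

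\emph{NP-hardness for $n=1$, $h=3$.} Take a graph with $N$ vertices and at least one edge. With probability $\frac12$, the run passes through a state with $r=1$ and then moves to a uniformly random vertex. Otherwise it moves to a uniformly random edge, where the action selects an endpoint. At a vertex, action $1$ earns $1$ and leads to a state with $r=1$, while action $0$ earns nothing and is safe. Let $\Delta=\frac12$.

The first branch uses the whole budget. Under a feasible policy, every edge therefore has an endpoint that never takes action $1$. So the vertices that may take action $1$ form an independent set. Conversely, every independent set can be used in this way. The optimum is the independence number divided by $2N$.

\emph{$\ER$-hardness for $h=3$.} In an ETR-INV system, replace each equation $e$ of the form $XY=1$ by $X_e=X$, $Y_e=Y$ and $X_eY_e=1$, with new variables. Give each variable $X$ a state $[X]$, and read its value as $\frac12+\frac32p$, where $p$ is the probability of action $1$ there.

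From $s_0$, the run selects a variable uniformly at random and moves to its state. For $Y_e$ it first passes through a delay state, so that $[Y_e]$ is visited at time $2$. Action $a$ at $[X]$ leads to a state $[X,a]$ and then to a safe absorbing state. The one exception is $[X_e]$, where the run is instead diverted to $[Y_e]$ with probability $\frac18$ under action $0$ and $\frac12$ under action $1$. The overall probability of this diversion is $X_e/4$.

We impose an inequality $q\ge c$ by a criterion whose probability of no failure is a small positive constant times $q$. Failure probabilities not mentioned are zero.

A linear equation gives two such inequalities. After a constant is added to both sides, $q$ is a sum of nonnegative affine functions of the individual variables of the equation. Set $r^j([X])=1$ for all other variables $X$. No linear equation contains both $X_e$ and $Y_e$. Hence, for each variable $X$ of the equation, $[X,a]$ is reached without failure with probability equal to a positive constant times the probability of $a$ at $[X]$. Choosing the values $1-r^j([X,a])$ accordingly produces a multiple of $q$.

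For the equation $X_eY_e=1$, set $r^j=1$ at every state of time $1$ except $[X_e]$. The failure probabilities at $[X_e,a]$ and $[Y_e,a]$ can then produce a multiple of $X_eq_1(Y_e)+q_2(X_e)$, for any affine $q_1,q_2$ that are nonnegative on $[\frac12,2]$. Use two criteria to impose
\[
X_eY_e\ge1,\qquad X_e(2-Y_e)+2(2-X_e)\ge3 .
\]
The second inequality is $X_eY_e\le1$. A feasible policy thus exists if and only if the system is solvable.
\end{proof}

\end{document}
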